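\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\lin}{\gamma_{\rm lin}}
\newcommand{\stmt}[1]{\medskip\textit{\textbf{#1:}} }
\newcommand{\prf}{\smallskip{\it Proof:} }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{The Price of Channel Blindness in Quantized-but-Uncoded Distributed Detection with Equal Priors and Gaussian Reporting Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao and Viswanathan observed that the optimal sensor rule in Quantized-but-uncoded Distributed Detection (QDD) depends on the reporting channel. In this paper, we determine how much error exponent must be lost when the sensors do not know that channel. We assume equal priors, conditionally i.i.d.\ observations, an average power constraint at each sensor, and independent Gaussian reporting channels with a common noise variance. The fusion center knows this variance, and the sensors know it only within a factor $h$. Let $v\in(0,1]$ be the Le Cam divergence of one observation. We prove that, in the worst case over observation models and noise ranges, the best channel-blind design loses the factor $(1+o(1))\min\{\ln h,\sqrt{17/(3v)}\}$ as $v\to0$ and $h\to\infty$. The lower bound is attained by a known signal in uniform noise at low channel SNR, and it holds for arbitrary randomized and non-identical sensor rules. In comparison, binary coded detection loses only a factor $O(\ln(2/v))$ against its own channel-aware optimum. With no knowledge of the channel, the loss is bounded for a Gaussian mean shift, but is of order $v^{-1/2}$ for a small Gaussian variance shift.
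\end{abstract}

\begin{IEEEkeywords}
Distributed detection, channel aware or channel blind, Chernoff information, power constraint, flash signaling.
\end{IEEEkeywords}

\section{Introduction}

Two equally likely hypotheses $H_0$ and $H_1$ are to be distinguished by $N$ sensors in parallel. Under $H_i$, the observations $X_1,\dots,X_N$ are i.i.d.\ with distribution $P_i$, where $P_0\ne P_1$ are otherwise arbitrary. Sensor $k$ forms a real value $Y_k$ from $X_k$, subject to the power constraint $E[Y_k^2]\le1$, where the mean includes the hypothesis. The fusion center (FC) receives
\begin{equation}
Z_k=\sqrt S\,Y_k+W_k,
\label{eq:model}
\end{equation}
where the $W_k$ are independent $\mathcal N(0,1)$ variables and $S$ is the channel signal-to-noise ratio (SNR). The FC knows $S$ and applies the likelihood ratio test. Performance is measured by the exponent of the Bayes error as $N\to\infty$, as in \cite{tsi88,cv04}.

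In quantized-and-coded distributed detection (CDD), $Y_k$ is a point of a fixed constellation. Liu and Chen \cite{lc06} found that a single binary CDD sensor is ``channel blind'': one threshold is optimal for every channel. Cao and Viswanathan \cite{cao23} introduced QDD, in which the transmitted values are designed together with the thresholds, and showed that this property is then lost. Their systems are therefore optimized anew for each noise level. This leaves open whether the dependence is essential. A blind system with more levels, with randomization, or with different rules at different sensors might be nearly optimal on all channels at once. We show that this is impossible in general, and we find the worst-case loss, including its leading constant.

The closest quantitative results that we know of concern other losses. With error-free channels, binary quantization multiplies the required number of sensors by at most a logarithmic factor, and this is tight \cite{pjl22,bnop21}. The effect of channel knowledge on the error exponent has been studied for linear sensors on fading multiple-access channels \cite{ban10}. Transmission at an unknown noise level has been studied for Gaussian sources with mean-square distortion \cite{kt17,lk21}. To our knowledge, no bound on the cost of blindness over all power-constrained detection rules has been reported.

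Several of our tools are borrowed. Reporting the posterior mean is the estimate-and-forward rule of Gomadam and Jafar \cite{gj07}. Reporting only rare, informative observations at a large amplitude combines censoring \cite{rago96} with flash signaling \cite{verdu02}. The critical amplitude $\sqrt{2\ln(1/S)}$ is familiar from sparse mixture detection \cite{dj04}. Spreading a budget evenly over logarithmic scales is a standard device in online search \cite{ely01}.

Let $v$ be the divergence defined in \eqref{eq:T}. For weak sensors, $1/v$ is the order of the number of sensors needed with perfect channels. The contributions of this paper are as follows.
\begin{enumerate}
\item For every observation model and every SNR range of ratio $h$, a blind design that loses a factor of at most $(1+\epsilon)\min\{\ln h,\sqrt{17/(3v)}\}+K_\epsilon$, where $K_\epsilon$ depends only on $\epsilon$ (Theorem 1).
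\item A matching lower bound on all blind designs, for a weak signal in uniform noise and a suitable range of low SNRs (Theorem 2). The channel-aware competitor is a two-level threshold QDD rule.
\item A logarithmic bound on the corresponding loss of binary CDD, and the order of the loss for a Gaussian mean shift and for a small Gaussian variance shift (Propositions 1--3).
\end{enumerate}

Section II defines the price of blindness and analyzes a linear rule. Section III characterizes channel-aware rules at low SNR and proves the two theorems. Section IV contains the comparisons and a discussion, and Section V concludes.

Notation: $\phi$ is the standard normal density and $E[\,\cdot\,;B]=E[\,\cdot\,1_B]$. The parameter $\delta>0$ is smaller than a suitable absolute constant, and $\Lambda=[\delta,1-\delta]$. The constant $K$ and the constants in $O(\cdot)$ are absolute, while $K_\delta$ depends only on $\delta$. They may change from line to line. The threshold $S_\delta\le e^{-1/\delta}$ is sufficiently small and depends only on $\delta$. In the proofs, $o(\cdot)$ refers to $S\to0$ with $\delta$ fixed, uniformly over models, rules and $\lambda\in\Lambda$. The sensor index is dropped.

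\section{Features and Differences: Aware and Blind Designs}

\subsection{The Price of Blindness}

Let $P=(P_0+P_1)/2$, and define $T=T(X)\in[-1,1]$ and $v\in(0,1]$ by
\begin{equation}
dP_1=(1+T)\,dP,\qquad dP_0=(1-T)\,dP,\qquad v=E[T^2].
\label{eq:T}
\end{equation}
Thus $T$ is the difference of the two posterior probabilities, and $E[T]=0$.

A \emph{rule} $\gamma$ is any map from $X$ to $Y\in\mathbb R$, possibly privately randomized, with $E[Y^2]\le1$. Let $f_i$ be the resulting density of $Z$ under $H_i$, and put
\[
C_\lambda(\gamma,S)=-\ln\int f_0^{1-\lambda}f_1^{\lambda}\,dz,\qquad 0\le\lambda\le1 .
\]
A \emph{design} $w$ assigns finitely many rules $\gamma_i$ to fractions $w_i$ of the sensors, and the FC knows the assignment. By Chernoff's theorem, the Bayes error is $\exp\{-N e(w,S)\}$ to first order in the exponent, where
\[
e(w,S)=\max_{\lambda}\sum_i w_iC_\lambda(\gamma_i,S).
\]
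The channel-aware optimum is $e^*(S)=\sup_w e(w,S)=\sup_{\gamma,\lambda}C_\lambda(\gamma,S)$. For an interval $I\subset(0,\infty)$ of ratio $h=\sup I/\inf I\in[1,\infty]$, the \emph{price of blindness} is
\begin{equation}
\Pi(I)=\inf_w\ \sup_{S\in I}\ \frac{e^*(S)}{e(w,S)}\ \ge1 .
\label{eq:price}
\end{equation}
It is the factor by which the number of sensors must grow for one design to match the aware error exponent on every channel in $I$.

For a two-level rule with a given partition, the best levels are those with zero mean and full power, since they are farthest apart. They do not depend on $S$. For two levels, therefore, a blind rule amounts to a blind threshold, which is the notion used in \cite{cao23}.

\subsection{Basic Inequalities}

By data processing, $C_\lambda(\gamma,S)$ is nondecreasing in $S$. It is nonnegative and concave in $\lambda$, and any such function $F$ satisfies
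\begin{equation}
F(\lambda')\ge\min\Big\{\frac{\lambda'}{\lambda},\frac{1-\lambda'}{1-\lambda}\Big\}F(\lambda).
\label{eq:conc}
\end{equation}
Hence $C_\lambda\le2C_{1/2}$, and restricting $\lambda$ to $\Lambda$ loses at most a factor $1-\delta$.

Write $U=\sqrt S\,Y$, $f=(f_0+f_1)/2$ and $m=E[T|Z]=(f_1-f_0)/(f_1+f_0)$. Then
\[
1-e^{-C_\lambda}=E[g_\lambda(m)],\qquad g_\lambda(t)=1+(2\lambda-1)t-(1-t)^{1-\lambda}(1+t)^\lambda .
\]
For $0<\lambda<1$, the function $g_\lambda$ is convex and
\begin{equation}
\frac{2\lambda(1-\lambda)t^2}{1+|t|}\le g_\lambda(t)\le\frac{2\lambda(1-\lambda)t^2}{1-|t|},\qquad g_\lambda(t)\le2\max\{\lambda,1-\lambda\}\,t^2 .
\label{eq:g}
\end{equation}
The first pair is the inequality of Cartwright and Field \cite{cf78}: for a random variable with values in $[a,b]$, $a>0$, the arithmetic mean exceeds the geometric mean by between $\mathrm{Var}/(2b)$ and $\mathrm{Var}/(2a)$. The last bound follows from \eqref{eq:conc} and $t^2/2\le g_{1/2}(t)=1-\sqrt{1-t^2}\le t^2$. In particular,
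\begin{equation}
E[m^2]/2\le1-e^{-C_{1/2}}\le E[m^2].
\label{eq:m2}
\end{equation}

We also use
\begin{equation}
|g_\lambda(t)-g_\lambda(t')|\le\delta\, g_\lambda(t')+K_\delta(t-t')^2,\qquad \lambda\in\Lambda,\quad t,t'\in[-1,1].
\label{eq:pert}
\end{equation}
Indeed, $g_\lambda(t)/t^2$ extends to a positive continuous function on $\Lambda\times[-1,1]$. So the first term suffices when $|t-t'|\le\eta|t'|$, for some $\eta=\eta(\delta)>0$. Otherwise $|t|,|t'|\le(1+1/\eta)|t-t'|$, and the second term suffices.

Let $d_B=-\ln E\sqrt{1-T^2}\le-\ln(1-v)$. Then
\begin{equation}
e^*(S)\le\min\{2d_B,\ S/2\}.
\label{eq:cut}
\end{equation}
The first bound is data processing for $C_{1/2}$. For the second, let $Y_0,Y_1$ be independent, with the laws of $Y$ under $H_0,H_1$. Then $E(Y_0-Y_1)^2\le4$. The concavity of $(a,b)\mapsto a^{1-\lambda}b^\lambda$ and Jensen's inequality give
$e^{-C_\lambda}\ge E\exp\{-\lambda(1-\lambda)S(Y_0-Y_1)^2/2\}\ge e^{-S/2}$.

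\subsection{The Linear Rule}

The rule $\lin$ sends $Y=T/\sqrt v$ and does not depend on the channel.

\stmt{Lemma 1} For every model,
\begin{align}
C_\lambda(\lin,S)&\ge\frac{2\lambda(1-\lambda)vS}{1+7\sqrt S}&&(S\le1),\label{eq:lin}\\
e^*(S)&\le\frac{K\,C_{1/2}(\lin,S)}{\max\{v,\min(S,1)\}}&&(S>0).\label{eq:lin2}
\end{align}

\prf We have $E[mZ]=E[TZ]=\sqrt{vS}$. By \eqref{eq:g} and the Cauchy--Schwarz inequality,
\[
C_\lambda\ge\frac{2\lambda(1-\lambda)\,vS}{E[Z^2(1+|m|)]}.
\]
By \eqref{eq:m2} and \eqref{eq:cut}, $E[m^2]\le S$. Hence $E[Z^2|m|]\le2E[W^2|m|]+2S\le2\sqrt{3S}+2S$, which gives \eqref{eq:lin}. Using $|m|\le1$ instead gives $C_{1/2}\ge vS/(2+2S)$ for all $S$.

For $S\le1$, \eqref{eq:cut} gives $e^*(S)\le\min\{3v,S/2\}$, and \eqref{eq:lin2} follows. For $S\ge1$, let $M=\min\{d_B,S\}$, so that $e^*(S)\le2M$. The bound $C_{1/2}\ge v/4\ge(1-e^{-M})/4$ settles the case of bounded $M$. For large $M$, note that
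\[
P_1(T<1/2)=E[1+T;T<1/2]\le\sqrt3\,e^{-d_B},
\]
and that the same bound holds for $P_0(T>-1/2)$. The test based on the sign of $Z$ thus has both error probabilities at most $\sqrt3e^{-d_B}+e^{-S/8}\le3e^{-M/8}$. By data processing,
\begin{equation}
C_{1/2}\ge M/16-\ln(2\sqrt3),
\label{eq:high}
\end{equation}
which completes the proof. \done

Blindness therefore costs only a constant factor on $S\ge1$. A large price can arise only at low SNR.

\section{Results of Channel-Blind QDD}

\subsection{Channel-Aware Rules at Low SNR}

For $S\le S_\delta$, define
\[
j=\ln\frac1S,\qquad p=p(S)=\frac{S}{2j},\qquad c=\frac{\delta^2}{40}.
\]
A sensor can afford the amplitude $|U|=\sqrt{2j}$ with probability $p$. The next lemma shows that smaller amplitudes matter essentially only through their correlation with $T$. Subtracting the mean from $Y$ saves power and changes no $C_\lambda$, so we assume $E[Y]=0$ in all upper bounds on exponents.

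\stmt{Lemma 2} Let $S\le S_\delta$, $\lambda\in\Lambda$ and $E[Y]=0$. Put $A^2=2(1-\delta)j$, $B=\{|U|\le A\}$, $\chi=\min\{U^2/A^2,1\}$ and $\Delta=E[T^2\chi]$. Then $\Delta\le E[\chi]\le p/(1-\delta)$ and
\begin{equation}
C_\lambda\le(1+O(\delta))\Big\{2\lambda(1-\lambda)S\,E[TY;B]^2+E[g_\lambda(T);B^c]\Big\}+S^c\Delta .
\label{eq:conv}
\end{equation}

\prf The first claim follows from $E[\chi]\le S/A^2$. By Jensen's inequality,
\[
f(z)=\phi(z)E[e^{zU-U^2/2}]\ge e^{-S/2}\phi(z).
\]
We split $E[g_\lambda(m)]$ at $|Z|=z_0$, where $z_0^2=(2-\delta)j$.

\emph{The region $|z|\le z_0$.} Let $\kappa=E[TU;B]$, so that $|\kappa|\le\sqrt S$. Since $E[T]=0$, we may write
\[
m(z)f(z)=E\big[T(\phi(z-U)-\phi(z))\big]=\kappa z\phi(z)+\xi(z).
\]
Taylor's formula with $|\phi''|\le1$ on $B$, and the bound $\phi\le1\le A^2$ on $B^c$, give $|\xi|\le A^2E[|T|\chi]$. Therefore $|\xi|\le S$ and $\xi^2\le A^2S\Delta$. In this region $1/\phi\le KS^{\delta/2-1}$, so $|m|\le K(z_0\sqrt S+S^{\delta/2})=o(1)$. By \eqref{eq:g},
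\begin{align*}
E[g_\lambda(m);|Z|\le z_0]&\le(1+o(1))\,2\lambda(1-\lambda)\int_{-z_0}^{z_0}\frac{(\kappa z\phi+\xi)^2}{\phi}\,dz\\
&\le(1+O(\delta))\,2\lambda(1-\lambda)\kappa^2+K_\delta z_0A^2S^{\delta/2}\Delta .
\end{align*}

\emph{The region $|z|>z_0$.} Write $m=m_1+m_2$ with $m_1=E[T1_{B^c}|Z]$ and $m_2=E[T1_B|Z]$. By \eqref{eq:pert} and Jensen's inequality,
\[
E[g_\lambda(m);|Z|>z_0]\le(1+\delta)E[g_\lambda(T);B^c]+K_\delta\int_{|z|>z_0}m_2^2f\,dz .
\]
With $\phi_U=\phi(z-U)$, we have $m_2f=E[T(\phi_U-\phi);B]-\phi\,E[T;B^c]$. Also $E[T;B^c]^2\le\Pr(B^c)\Delta\le S\Delta$, $\phi\le2f$, and $E(\sqrt{\phi_U}+\sqrt\phi)^2\le6f$. The Cauchy--Schwarz inequality then gives
\[
m_2^2f\le12\,E\big[T^2(\sqrt{\phi_U}-\sqrt\phi)^2;B\big]+4S\Delta\,\phi .
\]
Note that $\sqrt{\phi(z-u)}-\sqrt{\phi(z)}=\frac u2\int_0^1(z-su)\sqrt{\phi(z-su)}\,ds$ and $(z_0-A)^2\ge\delta^2j/8$. So for $|u|\le A$,
\[
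\int_{|z|>z_0}\big(\sqrt{\phi(z-u)}-\sqrt{\phi(z)}\big)^2dz\le\frac{u^2}4\int_{|x|>z_0-A}x^2\phi(x)\,dx\le Ku^2S^{\delta^2/32}.
\]
As $E[T^2U^2;B]\le A^2\Delta$, we obtain $\int_{|z|>z_0}m_2^2f\,dz\le K(A^2S^{\delta^2/32}+S)\Delta$.

The error terms in both regions are $o(S^c)\Delta$. Finally, $C_\lambda=(1+o(1))E[g_\lambda(m)]$ because $C_\lambda\le S/2$. \done

The quality of the best fraction $p$ of the observations is measured by
\[
G_\lambda(S)=\sup\{E_Q[g_\lambda(T)]:\ dQ/dP\le1/p\},\qquad G(S)=\max_{\lambda\in\Lambda}G_\lambda(S)\le2,
\]
where $Q$ ranges over probability distributions of $X$. Both quantities can only grow as $S$ decreases. The function $(1-\delta)E[\chi|X]$ is at most $1$ and has mean at most $p$. It is therefore dominated by $p\,dQ/dP$ for an admissible $Q$, and $E[g_\lambda(T)\chi]\le pG(S)/(1-\delta)$. Since $1_{B^c}\le\chi$, $T^2\le2g_{1/2}(T)$ and $E[TY;B]^2\le v$, Lemma 2 yields
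\begin{equation}
e^*(S)\le vS+(1+O(\delta))\,p\,G(S),\qquad S\le S_\delta .
\label{eq:aware}
\end{equation}
The second term is attained by a \emph{flash rule} tuned to $S$.

\stmt{Lemma 3} Let $S\le S_\delta$, $p'=p/(1+\delta)^3$ and $dQ/dP\le1/p'$. There is a rule $\gamma_{S,Q}$ such that
\[
C_\lambda(\gamma_{S,Q},S)\ge(1-O(\delta))\,p\,E_Q[g_\lambda(T)]\qquad\text{for all }\lambda\in\Lambda .
\]

\prf We may assume $\tau^2=E_Q[T^2]>0$. Let $a^2=2(1+\delta)j$. Given $X$, the sensor is active with probability $p'\,dQ/dP$. It sends $Y=U/\sqrt S$, where
\[
U=a\,\mathrm{sgn}(T)+\delta aT/\tau\ \text{ if active},\qquad U=0\ \text{ otherwise}.
\]
The power constraint holds because $E[U^2]\le p'a^2(1+\delta)^2=S$.

Let $\tilde T=T$ if the sensor is active, and $\tilde T=E[T\,|\,\text{inactive}]$ otherwise. The latter value has modulus at most $2p'\tau$, since $E[T]=0$. When the sensor is inactive, $Z$ is independent of $X$, so $m=E[\tilde T|Z]$.

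The estimator $\hat t(z)=\frac{\tau}{\delta a}\mathrm{sgn}(z)(|z|-a)_+$ has Lipschitz constant $\tau/(\delta a)$, and $\hat t(U)=T$ for an active sensor. Moreover, $E(|W|-a)_+^2\le e^{-a^2/2}=S^{1+\delta}$. Hence
\[
E(\tilde T-m)^2\le E(\tilde T-\hat t(Z))^2\le\frac{\tau^2(p'+2S^{1+\delta})}{\delta^2a^2}+8p'^2\tau^2=o(p'\tau^2).
\]
By \eqref{eq:pert}, $E[g_\lambda(m)]\ge(1-\delta)p'E_Q[g_\lambda(T)]-o(p'\tau^2)$. Since $E_Q[g_\lambda(T)]\ge\lambda(1-\lambda)\tau^2$, the lemma follows. \done

\subsection{A Blind Design}

A flash rule remains useful on every channel better than the one it was tuned to. We cover a range of channels with rules tuned to the grid $j_k=k\delta$, $S_k=e^{-j_k}$, $p_k=p(S_k)$. The weights below are not yet normalized.

\stmt{Lemma 4} Let $\mathcal K$ consist of $n$ consecutive indices with $S_k\le S_\delta$. There are rules $\gamma_l$ and weights $w_l\ge0$, $l\in\mathcal K$, with $\sum_lw_l\le(1+\delta)n\delta+K_\delta$, such that $F_k(\lambda)=\sum_lw_lC_\lambda(\gamma_l,S_k)$ satisfies
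\[
\max_{\lambda\in\Lambda}F_k(\lambda)\ge(1-O(\delta))\,p_kG(S_k)\qquad\text{for all }k\in\mathcal K .
\]

\prf We first divide $\mathcal K$ into at most $K_\delta$ groups of consecutive indices. We also choose $\lambda_k\in\Lambda$ and $Q_l$ with $dQ_l/dP\le1/p_l$ so that
\begin{equation}
E_{Q_l}[g_{\lambda_k}(T)]\ge(1-2\delta)G(S_k)\quad\text{whenever $k\le l$ lie in the same group.}
\label{eq:group}
\end{equation}

Let $q=P(|T|>\delta)$. The indices with $p_k\ge q$ form the first group. There, $\lambda_k$ maximizes $G_\lambda(S_k)$, and $Q_l$ has density $1/p_l$ on $\{|T|>t_l\}$ and $0$ on $\{|T|<t_l\}$, with a suitable value on $\{|T|=t_l\}$. The threshold can be taken to satisfy $t_l\le\delta$. For any $Q$ admissible at $S_l$, the measures $(Q-Q_l)_+$ and $(Q_l-Q)_+$ have equal mass. The first is carried by $\{|T|\le t_l\}$, where $g_\lambda\le2\lambda(1-\lambda)t_l^2/(1-\delta)$. The second is carried by $\{|T|\ge t_l\}$, where $g_\lambda\ge2\lambda(1-\lambda)t_l^2/(1+\delta)$. Thus
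\[
E_{Q_l}[g_\lambda(T)]\ge(1-2\delta)G_\lambda(S_l)\ge(1-2\delta)G_\lambda(S_k)
\]
for every $\lambda\in\Lambda$, which gives \eqref{eq:group}.

For the remaining indices, conditioning on $\{|T|>\delta\}$ is admissible, so $\delta^2/2\le G(S_k)\le2$. As $G(S_k)$ is monotone in $k$, these indices split into at most $K_\delta$ groups, on each of which it varies by a factor of at most $1+\delta$. Throughout such a group, use one pair $(Q,\lambda)$ that attains $(1-\delta)G$ at the first index. This again gives \eqref{eq:group}.

Now let $\gamma_l=\gamma_{S_l,Q_l}$. Put $w_l=1$ at the last index of each group, and otherwise
\[
w_l=1-\frac{p_{l+1}}{p_l}=1-e^{-\delta}\frac{j_l}{j_{l+1}}\le\delta(1+\delta).
\]
The total weight is as claimed. The sum of $w_lp_l$ over $l\ge k$ in the group of $k$ telescopes to $p_k$. For these $l$ we have $C_\lambda(\gamma_l,S_k)\ge C_\lambda(\gamma_l,S_l)$, so Lemma 3 and \eqref{eq:group} finish the proof. \done

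Since $vS=2vjp$, the linear rule gains on the flash rules as $j$ grows. The share left to the flash rules is described by
\begin{equation}
R(x)=\Big[\min_{1/2\le\lambda\le1}\Big(\frac1\lambda-(1-\lambda)x\Big)\Big]_+=
\begin{cases}1,&0\le x\le1,\\ 2\sqrt x-x,&1\le x\le4,\\ 0,&x\ge4.\end{cases}
\label{eq:R}
\end{equation}
This function is nonincreasing, and $\int_0^\infty R(x)\,dx=17/6$. For $x\le4$, the minimizer is $\lambda_x=\min\{1,x^{-1/2}\}$.

\stmt{Theorem 1} Assume equal priors and the channel \eqref{eq:model}. For every $\epsilon>0$ there is $K_\epsilon$ such that, for every observation model and every interval $I$ of ratio $h\in[1,\infty]$,
\[
\Pi(I)\le(1+\epsilon)\min\Big\{\ln h,\ \sqrt{\frac{17}{3v}}\Big\}+K_\epsilon .
\]

\prf Let $k_0$ be the first index with $S_{k_0}\le S_\delta$. Call $k>k_0$ relevant if $[S_k,S_{k-1}]$ meets $I$. Suppose that finitely many rules have total weight $\Omega$, that $\lin$ has weight at least $\Omega/K_\delta$ among them, and that
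\begin{equation}
\max_\lambda\sum_iw_iC_\lambda(\gamma_i,S_k)\ge(1-O(\delta))\,p_kG(S_k)\qquad\text{for all relevant }k .
\label{eq:goal}
\end{equation}
We claim that the normalized design $w$ then shows $\Pi(I)\le(1+O(\delta))\Omega+K_\delta$. For $S\ge S_{k_0}$, \eqref{eq:lin2} gives $e^*(S)\le K_\delta e(w,S)$. For $S\in[S_k,S_{k-1}]$ with $k$ relevant, \eqref{eq:lin} gives $vS\le K_\delta e(w,S)$, while
\[
p(S)G(S)\le(1+O(\delta))p_kG(S_k)\le(1+O(\delta))\,\Omega\,e(w,S).
\]
The claim now follows from \eqref{eq:aware}. We construct two such families of rules.

1) Let $h<\infty$. There are at most $\delta^{-1}\ln h+2$ relevant indices. Lemma 4 gives \eqref{eq:goal} with total weight $\Omega_0\le(1+\delta)\ln h+K_\delta$. Adding $\lin$ with weight $\delta\Omega_0+1$ gives $\Omega\le(1+O(\delta))\ln h+K_\delta$.

2) Give $\lin$ the weight $\theta=\sqrt{17/(12v)}\ge1$, and put $x_k=2\theta vj_k$. For each integer $0\le i<4/\delta$, apply Lemma 4 to the block $\{k>k_0:\ i\delta\le x_k<(i+1)\delta\}$ and multiply its weights by $R(i\delta)$. As $\sum_i\delta R(i\delta)\le17/6+\delta$,
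\[
\Omega\le\theta+\frac{(1+\delta)(17/6+\delta)}{2\theta v}+K_\delta=(1+O(\delta))\,2\theta+K_\delta ,
\]
and $2\theta=\sqrt{17/(3v)}$.

It remains to check \eqref{eq:goal}. Write $x=x_k$. By \eqref{eq:lin} and $G\le2$, the linear rule contributes at least
\[
(1-O(\delta))\,\lambda(1-\lambda)\,x\,p_kG(S_k).
\]
For $x\ge4$, this suffices with $\lambda=1/2$. For $x<4$, let $\lambda^*\in\Lambda$ maximize the function $F_k$ of the block containing $k$. We may assume $\lambda^*\ge1/2$, as the other case is symmetric under $\lambda\mapsto1-\lambda$. Take $\lambda=\min\{\lambda^*,\lambda_x\}$. Then $\lambda(1-\lambda)\ge\lambda_x(1-\lambda_x)$, and $F_k(\lambda)\ge\lambda_xF_k(\lambda^*)$ by \eqref{eq:conc}. The block has multiplier at least $R(x)$, so the total is at least
\[
(1-O(\delta))\big[\lambda_x(1-\lambda_x)x+\lambda_xR(x)\big]p_kG(S_k).
\]
The bracket equals $1$ by \eqref{eq:R}. Taking $\delta$ to be a small multiple of $\epsilon$ proves the theorem. \done

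These designs can be built from QDD rules with finitely many levels. In the definition of $U$ in Lemma 3, replace $T$ by a finite-valued $T'$ with $|T'|\le|T|$ and $E_Q(T-T')^2\le\tau^2/j$. In $\lin$, replace $T$ by its conditional mean on a fine finite partition with cuts at $\pm1/2$, scaled to unit power. The proofs are unchanged up to factors $1-O(\delta)$.

\subsection{A Lower Bound for All Blind Designs}

Given a design, let $\bar Y$ be the symbol of a randomly chosen sensor, that is, of rule $\gamma_i$ with probability $w_i$. Put
\[
u=E\min\{\bar Y^2,v^{-2}\},\qquad t(j)=\frac{1-\delta}{p(e^{-j})},\qquad r(j)=\frac{\Pr(\bar Y^2>t(j))}{p(e^{-j})} .
\]
Here $u$ measures the power spent on moderate amplitudes, and $r(j)$ measures how often the design flashes high enough for the channel $S=e^{-j}$. All of these draw on the same power budget.

\stmt{Lemma 5} For every model, every design with zero-mean rules, and $S=e^{-j}\le S_\delta$,
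\begin{equation}
\frac{e(w,S)}{2p}\le(1+O(\delta))\max_{1/2\le\lambda\le1}\big\{2\lambda(1-\lambda)(u+3\sqrt v)vj+\lambda r(j)\big\}+2S^c .
\label{eq:blind}
\end{equation}
If $e^{-j_*}\le S_\delta$ and $t(j_*)\ge v^{-2}/\delta$, then
\begin{equation}
u+(1-2\delta)\Big[r(j_*)+\int_{j_*}^\infty r(j)\,dj\Big]\le1 .
\label{eq:budget}
\end{equation}

\prf For rule $i$, let $u_i=E\min\{Y^2,v^{-2}\}\le1$. Splitting at $|Y|=1/v$ gives $E|TY|\le\sqrt{vu_i}+v$, so $E[TY;B]^2\le v(u_i+3\sqrt v)$. Also $B^c=\{Y^2>t(j)\}$ and $g_\lambda\le2\max\{\lambda,1-\lambda\}$. Averaging \eqref{eq:conv} over $i$, and using \eqref{eq:conc} and $S=2jp$, gives \eqref{eq:blind}.

For \eqref{eq:budget}, write
\[
1\ge E[\bar Y^2]=u+\int_{v^{-2}}^\infty\Pr(\bar Y^2>s)\,ds .
\]
The part of the integral below $t(j_*)$ is at least $(1-\delta)^2r(j_*)$. Above $t(j_*)$, substitute $s=t(j)=2(1-\delta)je^j$ and use $t'(j)\ge t(j)$. That part is at least $(1-\delta)\int_{j_*}^\infty r(j)\,dj$. \done

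\stmt{Theorem 2} Assume equal priors and the channel \eqref{eq:model}. Let $X=-v/2+V$ under $H_0$ and $X=v/2+V$ under $H_1$, where $V$ is uniform on $[-1/2,1/2]$, so that $E[T^2]=v$. For every $\epsilon>0$ there is $v_\epsilon>0$ such that, for all $v\le v_\epsilon$ and $h\in[1,\infty]$, some interval $I$ of ratio $h$ has
\[
\Pi(I)\ge(1-\epsilon)\Big(1+\min\Big\{\ln h,\ \sqrt{\frac{17}{3v}}\Big\}\Big).
\]
The bound remains true if the aware system must use the same deterministic two-level threshold rule at all sensors.

\prf Here $T=\pm1$ on two end intervals, each of $P$-probability $v/2$, and $T=0$ between them. Let
\[
L=\min\{\ln h,\sqrt{17/(3v)}\},\qquad j_*=c^{-1}\ln(1/v),
\]
and let $I$ contain all $S=e^{-j}$ with $j_*\le j\le j_*+L$. We take $v$ small in terms of $\delta$. Then Lemma 5 applies, and these $S$ satisfy $S^c\le v$ and $p\le v/2$.

In Lemma 3, let $Q$ be $P$ conditioned on the upper tail of $X$ of probability $p'$. Then $T=1$ under $Q$, and $\gamma_{S,Q}$ is a deterministic two-level threshold rule. Since $g_{1-\delta}(1)=2(1-\delta)$, its exponent is at least $(1-O(\delta))2p$.

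Suppose that a design attains a fraction $\rho$ of this exponent at each such $S$. We must show that $\rho(1+L)\le1+O(\delta)$, so we may assume $\rho\ge1/(1+L)\ge\sqrt v/4$. The terms $vj_*$, $v^{3/2}(j_*+L)$ and $S^c$ are at most $K_\delta v\ln(1/v)\le\delta\rho$. Hence \eqref{eq:blind} gives, for a number $\rho'=(1-O(\delta))\rho$ independent of $j$,
\[
\rho'\le\max_{1/2\le\lambda\le1}\big\{2\lambda(1-\lambda)uv(j-j_*)+\lambda r(j)\big\}.
\]
By \eqref{eq:R}, this means that
\begin{equation}
r(j)\ge\rho'R\big(2uv(j-j_*)/\rho'\big),\qquad j_*\le j\le j_*+L .
\label{eq:rlow}
\end{equation}

Next we show that
\begin{equation}
\int_0^1R(bs)\,ds\ge1-\frac{3b}{34}\qquad\text{for all }b\ge0 .
\label{eq:tangent}
\end{equation}
For $b\ge4$, the left side is $17/(6b)$, and $17/(6b)+3b/34\ge1$ by the arithmetic--geometric mean inequality. On $[0,4]$, the left side is concave in $b$ because $R$ is concave there, and the inequality holds at both endpoints.

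Insert \eqref{eq:rlow} in \eqref{eq:budget}, and apply \eqref{eq:tangent} with $b=2uvL/\rho'$. This gives
\[
1\ge u+(1-2\delta)\Big[\rho'(1+L)-\frac3{17}uvL^2\Big]\ge(1-2\delta)\rho'(1+L),
\]
where the last step uses $3vL^2/17\le1$. Taking $\delta$ to be a small multiple of $\epsilon$ completes the proof. \done

Theorems 1 and 2, together with $\Pi\ge1$, determine the worst case.

\stmt{Corollary 1} Let $\Pi^*(v,h)$ be the supremum of $\Pi(I)$ over all models with $E[T^2]=v$ and all intervals of ratio $h$. For all $v\in(0,1]$ and $h\in[1,\infty]$, it is within absolute constant factors of $\min\{1+\ln h,v^{-1/2}\}$. As $v\to0$ and $h\to\infty$, at any relative rate and with $h=\infty$ allowed,
\[
\frac{\Pi^*(v,h)}{\min\{\ln h,\sqrt{17/(3v)}\}}\longrightarrow1 .
\]

\section{Comparison and Examples}

In this section the sensors know nothing about the channel, so $I=(0,\infty)$.

\subsection{Binary CDD}

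Binary CDD with BPSK corresponds to rules with $Y\in\{-1,1\}$. Define $\Pi_{\rm CDD}$ by \eqref{eq:price}, with both the aware and the blind system restricted to such rules.

\stmt{Proposition 1} For every model, $\Pi_{\rm CDD}\le K\ln(2/v)$.

\prf Changing the sign of $Y$ if necessary, assume $\alpha=\Pr(Y=1)\le1/2$. Let $d=|E[T;Y=1]|\le\alpha$ and $\phi_\pm=\phi(z\mp\sqrt S)$. Then
\[
E[m^2]=d^2J(\alpha),\qquad J(\alpha)=\int\frac{(\phi_+-\phi_-)^2}{\alpha\phi_++(1-\alpha)\phi_-}\,dz .
\]
With $J_0=J(1/2)/2$, we have $J_0\le J(\alpha)\le J_0/\alpha$. The sign rule, which reports whether $T>0$, has $d=E|T|/2\ge v/2$. Its value of $E[m^2]$ is at least $v^2J_0/4$, and no rule with $\alpha\le v^2/4$ exceeds this.

Cover $(v^2/4,1/2]$ by $O(\ln(2/v))$ dyadic intervals. On each, $J$ varies by a factor of at most $2$. Among the rules with $\alpha$ in that interval, select one whose $d$ is at least half the supremum. This selection does not depend on $S$. Assign the selected rules and the sign rule to equal fractions of the sensors.

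Fix $S$ and any CDD rule, and let $C$ be its exponent. One of our rules has at least $1/8$ of its value of $E[m^2]$. If $C$ is below a large absolute constant, \eqref{eq:m2} shows that this rule has $C_{1/2}\ge C/K$. Otherwise $M=\min\{d_B,S\}\ge C/2$ is large. The proof of \eqref{eq:high} applies to the sign rule and again gives $C_{1/2}\ge C/K$. \done

Since the competitor in Theorem 2 has two levels, freeing the two transmitted values raises the worst-case price from at most logarithmic in $1/v$ to at least the order $v^{-1/2}$.

\subsection{Gaussian Mean Shift}

The model used for the numerical results of \cite{cao23} has a bounded price.

\stmt{Proposition 2} If $P_0=\mathcal N(-\mu,\sigma_s^2)$ and $P_1=\mathcal N(\mu,\sigma_s^2)$, then $\Pi(I)\le K$ for all $\mu,\sigma_s>0$.

\prf Let $a=\mu^2/\sigma_s^2$ and $X'=X/\sigma_s$, so that $T=\tanh(\sqrt aX')$. Comparing the posterior mean with the best linear estimate gives $v\ge a/(1+a)$. Fix $\delta$ as an absolute constant. If $a\ge1$ or $S\ge S_\delta$, then \eqref{eq:lin2} shows that $\lin$ loses only a constant factor.

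Otherwise $E[e^{X'^2/4}]\le3$, and Jensen's inequality gives $E_Q[X'^2]\le4\ln(3/p)\le Kj$ whenever $dQ/dP\le1/p$. As $g_\lambda(T)\le2aX'^2$, we get $pG(S)\le KvS$. By \eqref{eq:aware} and \eqref{eq:lin}, $\lin$ again loses only a constant factor. \done

\subsection{Gaussian Variance Shift}

The worst-case order does not require observations that reveal the hypothesis with certainty. It also occurs in energy detection.

\stmt{Proposition 3} If $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(0,1+\beta)$, then $\Pi(I)=\Theta(1/\beta)=\Theta(v^{-1/2})$ as $\beta\downarrow0$.

\prf We have $v/2\le1-e^{-d_B}\le v$ and $e^{-2d_B}=2\sqrt{1+\beta}/(2+\beta)$. Hence $v=\Theta(\beta^2)$, and Theorem 1 gives the upper bound.

Fix $\delta$ as an absolute constant and let $\beta$ be small. On $\{X^2\ge6/\beta\}$ the likelihood ratio is at least $3$, so $T\ge1/2$. This event has probability at least $e^{-4/\beta}$. Conditioning on it in Lemma 3 gives $e^*(S)\ge p/K$ for all $j\ge4/\beta$. For any design, \eqref{eq:budget} with $j_*=4/\beta$ gives some $j\in[4/\beta,5/\beta]$ with $r(j)\le2\beta$. At this $j$, \eqref{eq:blind} gives $e(w,S)\le K\beta p$. \done

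\subsection{Discussion and Future Work}

The results concern the error exponent of many sensors, and not the Bayes error of a single sensor. The large prices arise when each reporting channel is very weak and the aware sensors send rare large values. The constants $K_\epsilon$ and $v_\epsilon$ have not been optimized, so the leading terms should not be read as estimates at moderate SNR.

We have not determined the exact worst-case price for a fixed $h$, for which Theorem 2 gives the lower bound $1+\ln h$. Unequal priors, a peak power constraint, and a power budget shared among the sensors each change the cost of a flash. The price of blindness in those settings is left open.

\section{Conclusion}

In this paper, we quantified the dependence of QDD on its reporting channel, for equal priors and independent Gaussian channels. For weak sensors and wide SNR ranges, the worst-case price of blindness is asymptotic to $\min\{\ln h,\sqrt{17/(3v)}\}$. A mixture of one linear rule and flash rules at different amplitudes attains it. Neither more levels, nor randomization, nor non-identical sensors can improve on it.

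\begin{thebibliography}{99}
\bibitem{tsi88} J. N. Tsitsiklis, ``Decentralized detection by a large number of sensors,'' \emph{Math. Control Signals Syst.}, vol. 1, 1988.
\bibitem{cv04} J.-F. Chamberland and V. V. Veeravalli, ``Asymptotic results for decentralized detection in power constrained wireless sensor networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol. 22, 2004.
\bibitem{lc06} B. Liu and B. Chen, ``Channel-optimized quantizers for decentralized detection in sensor networks,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, pp. 3349--3358, 2006.
\bibitem{cao23} L. Cao and R. Viswanathan, ``Quantized-but-uncoded distributed detection (QDD) with unreliable reporting channels,'' arXiv:2311.02447.
\bibitem{pjl22} A. Pensia, V. Jog, and P.-L. Loh, ``Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities,'' arXiv:2206.02765.
\bibitem{bnop21} A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, ``Information-distilling quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol. 67, 2021.
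\bibitem{ban10} M. K. Banavar, A. D. Smith, C. Tepedelenlioglu, and A. Spanias, ``Distributed detection over fading MACs with multiple antennas at the fusion center,'' arXiv:1001.3173.
\bibitem{kt17} E. K\"oken and E. Tuncel, ``On minimum energy for robust Gaussian joint source-channel coding with a distortion-noise profile,'' in \emph{Proc. IEEE ISIT}, 2017.
\bibitem{lk21} O. Lev and A. Khina, ``Universal joint source-channel coding under an input energy constraint,'' arXiv:2109.02337.
\bibitem{gj07} K. S. Gomadam and S. A. Jafar, ``Optimal relay functionality for SNR maximization in memoryless relay networks,'' arXiv:cs/0510002.
\bibitem{rago96} C. Rago, P. Willett, and Y. Bar-Shalom, ``Censoring sensors: A low-communication-rate scheme for distributed detection,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol. 32, 1996.
\bibitem{verdu02} S. Verd\'u, ``Spectral efficiency in the wideband regime,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
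\bibitem{dj04} D. Donoho and J. Jin, ``Higher criticism for detecting sparse heterogeneous mixtures,'' \emph{Ann. Statist.}, vol. 32, 2004.
\bibitem{ely01} R. El-Yaniv, A. Fiat, R. M. Karp, and G. Turpin, ``Optimal search and one-way trading online algorithms,'' \emph{Algorithmica}, vol. 30, 2001.
\bibitem{cf78} D. I. Cartwright and M. J. Field, ``A refinement of the arithmetic mean--geometric mean inequality,'' \emph{Proc. Amer. Math. Soc.}, vol. 71, 1978.
\end{thebibliography}

\end{document}
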